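# The Largest Admissible Primal Stepsize for Alternating Gradient Projection in Nonconvex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the alternating gradient projection (AGP) algorithm of Xu, Zhang, Xu and Lan, the nonconvex player takes ordinary projected gradient steps and only the concave player is regularized. The price is a small primal stepsize, of order $\varepsilon^2$ at accuracy $\varepsilon$. We ask how large this stepsize can be if the dual update may be replaced by an arbitrary rule. The answer is $\Theta(\sqrt\varepsilon)$. With larger steps, no dual rule can guarantee an $\varepsilon$-stationary point within any dimension-independent number of iterations and dual gradient evaluations. This holds even for randomized rules and for objectives that are affine in the dual variable. Conversely, a look-ahead variant of AGP works at this threshold and needs $\mathcal O(\varepsilon^{-5/2})$ primal steps. More precisely, the best accuracy attainable with $T$ primal steps of size $\eta$ is of order $(\eta T)^{-1/2}+\eta^2$. We also determine the thresholds for stationarity of the value function and for strongly concave problems, and the optimal rate for stepsizes of order $k^{-a}$, $0<a<1$.

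## 1 Introduction

This paper concerns the minimax problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y).\tag{P}$$

The sets $\mathcal X$ and $\mathcal Y$ are compact and convex, and $f$ is smooth, concave in $y$ and possibly nonconvex in $x$. Robust learning over several data domains and Lagrangian training of constrained models are typical examples.

The AGP algorithm of Xu et al. [1] adds a vanishing Tikhonov term on the concave side and leaves the primal update as the plain step

$$x_{k+1}=\mathcal P_{\mathcal X}\big(x_k-\eta_k\nabla_xf(x_k,y_k)\big).\tag{1.1}$$

It takes $\eta_k$ of order $k^{-1/2}$ and reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-4})$ iterations. Its authors point out that these steps are much longer than those allowed in gradient descent-ascent (GDA). This suggests the following question.

*How large can $\eta_k$ be if (1.1) is kept and $y_k$ may be chosen by any rule?*

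The question also arises whenever one keeps the optimizer of a model and redesigns only the multiplier update, as in PID Lagrangian methods [2].

Several methods use (1.1). For stationarity of the value function $\Phi=\max_yf(\cdot,y)$, two-timescale GDA [3] takes steps of order $\varepsilon^4$, and GDmax [4] takes steps of order $\varepsilon^2$. For stationarity of $f$, the multistep method of Nouiehed et al. [5] computes regularized best responses and allows steps of order $\varepsilon$. Some limitations are known for particular dual updates. Li et al. [6] show that GDA needs a stepsize ratio of the order of the condition number even for local convergence. Lower bounds for other specific variants, including AGP with its usual parameters, appear in [7–9].

A second group of methods changes the primal update by adding a proximal center [10, 11]. Within this group, the oracle complexity of (P) was recently settled. It is of order $\varepsilon^{-5/2}$ for stationarity of $f$ and $\varepsilon^{-3}$ for stationarity of $\Phi$ [12–14], and Zhang, Xu and So [12] attain both orders with a single loop. These lower bounds limit the speed of convergence. They do not say whether a given primal stepsize is compatible with convergence at all, and we know of no work that addresses this for general dual updates.

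**Contributions.** Let $L$ be the smoothness constant, $D$ a bound on $\|y\|$, and $\Delta$ a bound on the initial gap defined in (2.1).

First, we show that primal steps of size at least $\eta$ create an accuracy floor of order $L^3D\eta^2$ for $f$ and $L^2D\eta$ for $\Phi$ (Theorem 4.1). No dual rule can remove this floor, however long it runs. The rule may be nonlinear and randomized, may use the whole history, and may evaluate $\nabla_yf$ anywhere. The dimension of the hard instance grows with the iteration and query budgets, but its smoothness constants, diameters and initial gap stay bounded.

Second, we give a look-ahead AGP (LAGP) algorithm that attains both floors (Theorem 3.1). Hence the best accuracy after $T$ steps of size $\eta$ is, up to absolute constants,

$$\sqrt{\frac{\Delta}{\eta T}}+L^3D\eta^2\quad\text{for }f,\qquad\qquad\sqrt{\frac{\Delta}{\eta T}}+L^2D\eta\quad\text{for }\Phi.$$

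Under strong concavity with condition number $\kappa$, convergence can be enforced if and only if $\eta=\mathcal O(1/(L\sqrt\kappa))$. Table 1 compares these results with earlier ones.

**Table 1.** Methods that keep the primal update (1.1). The last two rows refer to constant stepsizes.

| Dual update | Stationarity of | Primal stepsize | Primal steps |
|---|---|---|---|
| GDA [3] | $\Phi$ | $\varepsilon^4$ | $\mathcal O(\varepsilon^{-6})$ |
| GDmax [4] | $\Phi$ | $\varepsilon^2$ | $\mathcal O(\varepsilon^{-4})$ |
| AGP [1] | $f$ | $\varepsilon^2$ | $\mathcal O(\varepsilon^{-4})$ |
| Multistep ascent [5] | $f$ | $\varepsilon$ | $\mathcal O(\varepsilon^{-3})$ |
| **LAGP** | $f$ | $\varepsilon^{1/2}$ | $\mathcal O(\varepsilon^{-5/2})$ |
| **LAGP** | $\Phi$ | $\varepsilon$ | $\mathcal O(\varepsilon^{-3})$ |
| **Any dual rule** | $f$ | must be $\mathcal O(\varepsilon^{1/2})$ | $\Omega(\varepsilon^{-5/2})$ |
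| **Any dual rule** | $\Phi$ | must be $\mathcal O(\varepsilon)$ | $\Omega(\varepsilon^{-3})$ |

LAGP has a single loop when $f$ is affine in $y$. Otherwise it uses a short inner loop of dual gradient steps, and we do not claim that their total number is optimal.

Several ingredients come from earlier work. The look-ahead is the extrapolation of primal-dual splitting [15, 16], used with nonlinear couplings in [17]. Our potential adds squared residuals to the objective, as do the mixed potentials of Brayton and Moser [18]; see also [1, 19]. The lower bound uses a difference matrix as in [20], and a reduction of matrix queries to Krylov subspaces in the spirit of [21]. Its two shifted periodic potentials are modelled on the flashing ratchet [22]. Gain margin limits for unstable linear plants [23] suggested the exponent.

Section 2 presents the model and the algorithm, and Section 3 analyzes the algorithm. Section 4 proves the lower bound. Section 5 combines the two, and Section 6 concludes.

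**Notation.** Vector norms are Euclidean and operator norms are spectral. We write $\mathcal P_C$ for the projection onto a closed convex set $C$ and $N_C$ for its normal cone. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 2 A Look-ahead Alternating Gradient Projection Algorithm for (P)

**Assumption 2.1.** The function $f$ is continuously differentiable. Each of $\nabla_xf$ and $\nabla_yf$ is $L$-Lipschitz in $x$ and $L$-Lipschitz in $y$. Each $f(x,\cdot)$ is $\mu$-strongly concave, where $0\le\mu\le L$, and $\|y\|\le D$ on $\mathcal Y$.

The general concave case is $\mu=0$. For a starting point $x_1$, put

$$\Delta_f:=\Phi(x_1)-\min_{\mathcal X}\Phi+\frac1L\max_{y\in\mathcal Y}\|\nabla_xf(x_1,y)\|^2+LD^2.\tag{2.1}$$

**Definition 2.1.** A *dual rule* knows $\mathcal X$, $\mathcal Y$ and the problem constants. At iteration $k$ it has seen $x_1,\dots,x_k$ and the gradients $\nabla_xf(x_i,y_i)$ for $i<k$. It evaluates $\nabla_yf$ at finitely many points of $\mathcal X\times\mathcal Y$, which we call *queries*, and then selects $y_k\in\mathcal Y$. The next iterate is given by (1.1). All choices are arbitrary measurable functions of the previous observations and a random seed.

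All methods in Table 1 have this form. Our rule works with the regularized function of AGP, with parameters tied to the primal stepsize:

$$f_k(x,y)=f(x,y)-\frac{c_k}2\|y\|^2,\qquad\gamma_k=4L^2\eta_k,\qquad\mu_k=256L^3\eta_k^2,\qquad c_k=\max\{\mu_k-\mu,0\}.$$

Thus $f_k(x,\cdot)$ is $\mu_k$-strongly concave. The rule predicts the next primal iterate and takes a proximal ascent step there. The dual stepsize $1/\gamma_k$ grows as the primal stepsize shrinks.

> **Algorithm 1 (LAGP)**
>
> **Step 1.** Choose $x_1\in\mathcal X$ and $y_0\in\mathcal Y$. Set $p_0=0$ and $k=1$.
>
> **Step 2.** Set $\hat x_k=\mathcal P_{\mathcal X}(x_k-\eta_kp_{k-1})$. Find $y_k\in\mathcal Y$ and $r_k$ such that
> $$r_k\in\nabla_yf_k(\hat x_k,y_k)-\gamma_k(y_k-y_{k-1})-N_{\mathcal Y}(y_k),\qquad\|r_k\|\le\mu_k\|y_k-y_{k-1}\|.\tag{2.2}$$
>
> **Step 3.** Compute $x_{k+1}$ by (1.1) and set $p_k=(x_k-x_{k+1})/\eta_k$.
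>
> **Step 4.** Increase $k$ by one and return to Step 2.

If $f$ is affine in $y$, then (2.2) holds with $r_k=0$ for

$$y_k=\mathcal P_{\mathcal Y}\Big(y_{k-1}+\frac{1}{\gamma_k+c_k}\nabla_yf_k(\hat x_k,y_{k-1})\Big).$$

This is the dual step of AGP, evaluated at $\hat x_k$. The general case is discussed after Theorem 3.1.

**Definition 2.2.** For $(x,y)\in\mathcal X\times\mathcal Y$, define $G,R,S\ge0$ by

$$\begin{aligned}
G(x,y)^2&=L^2\big\|x-\mathcal P_{\mathcal X}(x-\tfrac1L\nabla_xf(x,y))\big\|^2+L^2\big\|y-\mathcal P_{\mathcal Y}(y+\tfrac1L\nabla_yf(x,y))\big\|^2,\\
R(x,y)^2&=\operatorname{dist}^2\big(0,\nabla_xf(x,y)+N_{\mathcal X}(x)\big)+\operatorname{dist}^2\big(0,\nabla_yf(x,y)-N_{\mathcal Y}(y)\big),\\
S(x)&=2L\|x-z(x)\|,\qquad z(x)=\operatorname*{argmin}_{z\in\mathcal X}\{\Phi(z)+L\|z-x\|^2\}.
\end{aligned}$$

Here $G$ is the stationarity gap of [1] with both stepsizes equal to $1/L$. For smaller stepsizes that gap lies between $G$ and $R$, by standard properties of projections. We therefore prove upper bounds for $R$ and lower bounds for $G$. The measure $S$ is the gradient norm of the Moreau envelope of $\Phi$. It is well defined because $\Phi+\frac L2\|\cdot\|^2$ is convex.

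**Lemma 2.1.** Suppose that Assumption 2.1 holds. For $x,x'\in\mathcal X$, $y'\in\mathcal Y$ and $p\in\nabla_xf(x',y')+N_{\mathcal X}(x')$,

$$S(x)^2\le12L^2\|x-x'\|^2+8\|p\|^2+8L\big(\Phi(x')-f(x',y')\big).\tag{2.3}$$

Moreover, for all $(x,y)\in\mathcal X\times\mathcal Y$,

$$S(x)^2\le84\,G(x,y)^2+48LD\,G(x,y).\tag{2.4}$$

*Proof.* Write $z=z(x)$ and $\delta=\Phi(x')-f(x',y')$. Strong convexity of the proximal problem and smoothness of $f(\cdot,y')$ give

$$\begin{aligned}
\Phi(x')+L\|x'-x\|^2&\ge\Phi(z)+L\|z-x\|^2+\tfrac L2\|z-x'\|^2,\\
\Phi(z)\ge f(z,y')&\ge\Phi(x')-\delta-\|p\|\|z-x'\|-\tfrac L2\|z-x'\|^2.
\end{aligned}$$

Hence $L\|z-x\|^2\le L\|x'-x\|^2+\delta+\|p\|(\|z-x\|+\|x'-x\|)$. Young's inequality yields (2.3).

For (2.4), let $x',y'$ be the two projected points in the definition of $G=G(x,y)$. Then

$$p=L(x-x')+\nabla_xf(x',y')-\nabla_xf(x,y)$$

is admissible in (2.3), and $\|p\|\le3G$. In the same way, $\nabla_yf(x',y')-N_{\mathcal Y}(y')$ contains a vector of norm at most $3G$. Concavity then gives $\delta\le6DG$, and (2.4) follows from (2.3). ∎

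## 3 Complexity Analysis of the Algorithm

**Assumption 3.1.** The stepsizes are positive, $\eta_1\le1/(128L)$, and $\eta_k^2\le\eta_{k-1}^2\le(1+L\eta_k)\eta_k^2$ for $k\ge2$.

This allows constant stepsizes. It also allows $\eta_k=(k+k_0)^{-a}/(128L)$ for $0<a<1$, when $k_0$ is large enough in terms of $a$. The assumption implies

$$\mu_k/\gamma_k=64L\eta_k\le\tfrac12,\qquad\mu_k\le L/64,\qquad\eta_{k-1}\le2\eta_k.$$

We first record some consequences of the updates. By (1.1),

$$n_k:=p_k-\nabla_xf(x_k,y_k)\in N_{\mathcal X}(x_{k+1}).\tag{3.1}$$

Together with smoothness in $x$, this gives

$$f_k(x_{k+1},y_k)\le f_k(x_k,y_k)-\tfrac34\eta_k\|p_k\|^2.\tag{3.2}$$

Put $v_k=y_k-y_{k-1}$ and

$$g_k:=\gamma_kv_k+r_k+\nabla_yf(x_{k+1},y_k)-\nabla_yf(\hat x_k,y_k).$$

Then $g_k\in\nabla_yf_k(x_{k+1},y_k)-N_{\mathcal Y}(y_k)$. Since $x_{k+1}=\mathcal P_{\mathcal X}(x_k-\eta_kp_k)$, nonexpansiveness of the projection and (2.2) give

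$$\|g_k-\gamma_kv_k\|\le L\eta_k\|p_k-p_{k-1}\|+\mu_k\|v_k\|.\tag{3.3}$$

For $k\ge2$ we also use

$$\bar g_k:=g_{k-1}+(c_{k-1}-c_k)y_{k-1}\in\nabla_yf_k(x_k,y_{k-1})-N_{\mathcal Y}(y_{k-1}).$$

Finally, every $g\in\nabla_yf_k(x,y)-N_{\mathcal Y}(y)$ satisfies

$$f_k(x,y')\le f_k(x,y)+\langle g,y'-y\rangle-\tfrac{\mu_k}2\|y'-y\|^2\qquad(y'\in\mathcal Y).\tag{3.4}$$

The next lemma bounds the changes in the primal and dual residuals. The coupling enters the two bounds with opposite signs and cancels.

**Lemma 3.1.** Suppose that Assumptions 2.1 and 3.1 hold. For $k\ge2$,

$$\frac{\eta_k}2\big(\|p_k\|^2-\|p_{k-1}\|^2\big)+\frac{\|g_k\|^2-\|\bar g_k\|^2}{2\gamma_k}\le4L\eta_k^2\|p_k\|^2-\frac{\mu_k}2\|v_k\|^2-\frac{\|\bar g_k-\gamma_kv_k\|^2}{2\gamma_k}.\tag{3.5}$$

*Proof.* Consider the mixed difference

$$Z=f(x_{k+1},y_k)-f(x_k,y_k)-f(x_{k+1},y_{k-1})+f(x_k,y_{k-1}).$$

It is unchanged if $f$ is replaced by $f_k$. Monotonicity of $N_{\mathcal X}$ and (3.1) give

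$$\langle p_k-p_{k-1},p_k\rangle\le\langle\nabla_xf(x_k,y_k)-\nabla_xf(x_{k-1},y_{k-1}),p_k\rangle.$$

The function $f(\cdot,y_k)-f(\cdot,y_{k-1})$ has a $2L$-Lipschitz gradient, so

$$\eta_k\langle\nabla_xf(x_k,y_k)-\nabla_xf(x_k,y_{k-1}),p_k\rangle\le-Z+L\eta_k^2\|p_k\|^2.$$

Since $\eta_{k-1}\le2\eta_k$, we also have

$$\begin{aligned}
\eta_k\langle\nabla_xf(x_k,y_{k-1})-\nabla_xf(x_{k-1},y_{k-1}),p_k\rangle&\le2L\eta_k^2\|p_{k-1}\|\|p_k\|\\
&\le L\eta_k^2\big(3\|p_k\|^2+\|p_k-p_{k-1}\|^2\big).
\end{aligned}$$

Combining these three estimates and using $L\eta_k\le1/4$, we obtain

$$\frac{\eta_k}2\big(\|p_k\|^2-\|p_{k-1}\|^2\big)\le-Z+4L\eta_k^2\|p_k\|^2-\frac{\eta_k}4\|p_k-p_{k-1}\|^2.\tag{3.6}$$

Now apply (3.4) to $g_k$ with $y'=y_{k-1}$, and to $\bar g_k$ with $y'=y_k$. The sum of the two inequalities is

$$\langle g_k-\bar g_k,v_k\rangle\le Z-\mu_k\|v_k\|^2.$$

Insert this into the identity

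$$\frac{\|g_k\|^2-\|\bar g_k\|^2}{2\gamma_k}=\langle g_k-\bar g_k,v_k\rangle+\frac{\|g_k-\gamma_kv_k\|^2}{2\gamma_k}-\frac{\|\bar g_k-\gamma_kv_k\|^2}{2\gamma_k}.$$

By (3.3), the middle term on the right is at most $\frac{\eta_k}4\|p_k-p_{k-1}\|^2+\frac{\mu_k}2\|v_k\|^2$. Adding (3.6) proves (3.5). ∎

We next combine this estimate with the change in the function value.

**Lemma 3.2.** Suppose that Assumptions 2.1 and 3.1 hold, and let

$$\mathcal F_k:=f_k(x_{k+1},y_k)+\frac{\|p_k\|^2}{32L}+\frac{2\|g_k\|^2}{\mu_k}.$$

For $k\ge2$,

$$\mathcal F_k-\mathcal F_{k-1}\le-\frac{\eta_k}2\|p_k\|^2-\frac{6L\eta_{k-1}}{\mu_{k-1}}\|g_{k-1}\|^2+3(\mu_{k-1}-\mu_k)D^2.\tag{3.7}$$

*Proof.* Write $d_k=\bar g_k-\gamma_kv_k$. By (3.2), (3.4) and Young's inequality,

$$\begin{aligned}
f_k(x_{k+1},y_k)-f_k(x_k,y_{k-1})&\le-\tfrac34\eta_k\|p_k\|^2+\langle\bar g_k,v_k\rangle\\
&\le-\tfrac34\eta_k\|p_k\|^2+\tfrac32\gamma_k\|v_k\|^2+\frac{\|d_k\|^2}{2\gamma_k}.
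\end{aligned}$$

Add (3.5) multiplied by $1/(16L\eta_k)=4\gamma_k/\mu_k\ge8$. The terms in $v_k$ and $d_k$ then sum to at most

$$-\frac{\|\gamma_kv_k\|^2+\|d_k\|^2}{2\gamma_k}\le-\frac{\|\bar g_k\|^2}{4\gamma_k}.$$

Therefore

$$\mathcal F_k\le f_k(x_k,y_{k-1})+\frac{\|p_{k-1}\|^2}{32L}+\frac{2(1-8L\eta_k)}{\mu_k}\|\bar g_k\|^2-\frac{\eta_k}2\|p_k\|^2.\tag{3.8}$$

Let $\delta_k=\mu_{k-1}-\mu_k$, so that $0\le c_{k-1}-c_k\le\delta_k\le L\eta_k\mu_k$. Then $f_k\le f_{k-1}+\delta_kD^2/2$. By the Cauchy–Schwarz inequality,

$$\|\bar g_k\|^2\le(\mu_{k-1}+\delta_k)\Big(\frac{\|g_{k-1}\|^2}{\mu_{k-1}}+\delta_kD^2\Big)\le(1+2L\eta_k)\mu_k\Big(\frac{\|g_{k-1}\|^2}{\mu_{k-1}}+\delta_kD^2\Big).$$

Substitute both bounds into (3.8) and use $(1-8L\eta_k)(1+2L\eta_k)\le1-6L\eta_k\le1-3L\eta_{k-1}$. ∎

**Theorem 3.1.** Suppose that Assumptions 2.1 and 3.1 hold. Let $1\le T_0\le T$ and $\Sigma=\sum_{k=T_0}^T\eta_k$. Then Algorithm 1 satisfies, for some $k\in[T_0,T]$,

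$$R(x_{k+1},y_k)\le4\sqrt{\Delta_f/\Sigma}+2c_{T_0}D,\qquad S(x_{k+1})\le10\sqrt{\Delta_f/\Sigma}+2D\sqrt{Lc_{T_0}}.$$

*Proof.* Maximizing (3.4) over $y'$ gives

$$\Phi(x_{k+1})\le f_k(x_{k+1},y_k)+\frac{\|g_k\|^2}{2\mu_k}+\frac{c_kD^2}2.\tag{3.9}$$

In particular, $\mathcal F_k\ge\min\Phi-\mu_1D^2/2$ for all $k$.

Let $m=\|\nabla_xf(x_1,y_1)\|$. Then $\|p_1\|\le m$, and (3.3) gives $\|g_1\|\le L\eta_1(12LD+m)$. Together with (3.2), this yields

$$\mathcal F_1+\frac{\eta_1}2\|p_1\|^2\le\Phi(x_1)+\frac{3m^2}{64L}+\frac94LD^2.$$

Put $E_k=\|p_k\|^2+12L\|g_k\|^2/\mu_k$. Summing (3.7) from $2$ to $T+1$, we get

$$\sum_{k=1}^T\eta_kE_k\le6\Delta_f.$$

Hence $E_k\le6\Delta_f/\Sigma$ for some $k\in[T_0,T]$.

At the pair $(x_{k+1},y_k)$, the primal residual $n_k+\nabla_xf(x_{k+1},y_k)$ has norm at most $(1+L\eta_k)\|p_k\|$. The vector $g_k+c_ky_k$ is a dual residual. Using also (2.3) with $x'=x$, and (3.9), we obtain

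$$R(x_{k+1},y_k)^2\le2E_k+2c_k^2D^2,\qquad S(x_{k+1})^2\le16E_k+4Lc_kD^2.$$

The result follows because $c_k\le c_{T_0}$. ∎

It remains to implement (2.2) for general $f$. The function $f_k(\hat x_k,y)-\frac{\gamma_k}2\|y-y_{k-1}\|^2$ is $\gamma_k$-strongly concave and $2L$-smooth. Let $y^*$ be its maximizer over $\mathcal Y$. A restarted accelerated projected gradient method [24] reduces the distance to $y^*$ by a factor $\omega$ in $\mathcal O(\sqrt{L/\gamma_k}\log(1/\omega))$ queries. Start it at $y_{k-1}$ and finish with one projected gradient step of size $1/(2L)$. The resulting point satisfies

$$\|r_k\|\le8L\omega\|y_{k-1}-y^*\|,\qquad\|v_k\|\ge(1-\omega)\|y_{k-1}-y^*\|.$$

Thus $\omega=\mu_k/(16L)$ suffices. Each iteration uses $\mathcal O\big((L\eta_k)^{-1/2}\log(1/(L\eta_k))\big)$ queries, independently of the dimension.

## 4 A Lower Bound for Arbitrary Dual Rules

In the hard instance, one primal block moves along a long closed track, and a second block $\xi$ is coupled to $y$. Stationary points near the track require $\xi=0$ and lie in short stretches that we call *gates*. Just before each gate, a new force begins to act on $\xi$. A dual vector that cancels this force exists, but finding it takes more than $N$ iterations. Meanwhile the force displaces $\xi$, which removes the potential well at the gate. If $NL\eta$ is large, the iterate passes the gate before the dual player can react, and it cannot return.

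### 4.1 Construction of the Instance

Fix $0<\eta\le1/L$, a horizon $T$ and a query budget $Q$. We work in normalized variables and rescale in Theorem 4.1.

**The periodic potential.** Fix smooth scalar functions with the following properties.

- $W$ is $14$-periodic, and $W'=-3$ on $[1,13]$. We put $W_0=\max W-\min W$.
- $\psi$ is nonincreasing, equals $1$ on $[0,1/2]$, and vanishes on $[1,\infty)$.
- $\phi$ takes values in $[0,1]$, equals $1$ on $[-3,3]$, vanishes outside $(-6,6)$, and has $|\phi'|\le1$.
- $\sigma(t)=t$ on $[-1,1]$, $|\sigma|\le2$, $0\le\sigma'\le1$, and $\sigma'$ has compact support.

For unit vectors $u_1,\dots,u_J$ and $\theta\in\mathbb R/14J\mathbb Z$, define

$$H(\theta,\xi)=\psi(\|\xi\|)\big(W(\theta)+W_0\big)+\big(1-\psi(\|\xi\|)\big)W(\theta-7)-\sum_{j=1}^J\phi(\theta-14j)\,\sigma(\langle u_j,\xi\rangle).$$

At most one term of the sum is nonzero at any point. Hence $H$ and its first two derivatives are bounded by absolute constants.

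Write $t=\theta-14j\in[-7,7]$. Since $|\phi'\sigma|\le2$, we have

$$\partial_\theta H\le-1\quad\text{if}\quad\begin{cases}\text{(a)}&1\le|t|\le6,\ \text{or}\\ \text{(b)}&|t|\le6\text{ and }\|\xi\|\ge1,\ \text{or}\\ \text{(c)}&|t|\ge1\text{ and }\xi=0.\end{cases}\tag{4.1}$$

Since $W(\theta)+W_0\ge W(\theta-7)$ and $\psi'\le0$, we also have

$$-\nabla_\xi H=\alpha\xi+\beta u_j,\qquad\alpha\ge0,\qquad\beta=\phi(t)\sigma'(\langle u_j,\xi\rangle)\in[0,1].\tag{4.2}$$

Let $K\ge1$ be an absolute bound on $\alpha$ and $\|\nabla H\|$.

**The track.** To keep the feasible set bounded, we embed the circle of values of $\theta$ in a ball. Let $\omega_0(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and let $\omega_0(t)=0$ otherwise. With $d=T+16$, consider the curve

$$\Gamma_0(t)=\sum_{i\in\mathbb Z}\omega_0(t-i)\,e_{i\bmod d}\in\mathbb R^d,\qquad t\in\mathbb R/d\mathbb Z.$$

It is a regular simple closed curve in the ball of radius $2$. Its length is $l_0d$ for an absolute constant $l_0$. The arcs $\Gamma_0([i,i+9])$ are congruent to a single arc that does not depend on $d$. Points whose parameters are at least $4$ apart have disjoint supports, so their distance is bounded below. Hence $\Gamma_0$ has a tubular neighborhood of absolute width. On it, the nearest-point map and its arclength coordinate have absolutely bounded second derivatives.

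Dilate the curve by a large absolute factor $\Lambda$, chosen so that $\Lambda l_0\in14\mathbb N$. The resulting curve $\Gamma$ has length $14J$ for an integer $J\ge d$. For $w$ within distance $4$ of $\Gamma$, let $\pi(w)$ be the nearest point of $\Gamma$, let $\Theta(w)$ be its arclength coordinate, and put $\nu(w)=w-\pi(w)$. Dilation divides second derivatives by $\Lambda$. We may therefore assume that those of $\pi$ and $\Theta$ are at most $1/(16K)$.

Take a smooth cutoff $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define

$$h(w,\xi)=\chi(\|\nu(w)\|)\Big(H(\Theta(w),\xi)+\tfrac12\|\nu(w)\|^2\Big),$$

extended by zero away from the track. Let $\ell\ge20K$ be an absolute bound on $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$. Set

$$\tau=23+28K,\quad\rho=\frac1{240K},\quad s=\frac{L\eta}\ell,\quad N=\Big\lceil\frac{\tau+1}s\Big\rceil,\quad\bar r=\big(2\Lambda+4+9K(\tau+1)\big)N.$$

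**The coupling.** Define $B:\mathbb R^{2N}\to\mathbb R^{2N}$ by $(Bz)_i=z_i-z_{i-1}$, with $z_0=0$. Let $u$ be the unit vector proportional to $(1,2,\dots,2N)$, and let $a=N^{-1/2}(e_1+\dots+e_N)$. Direct calculation gives

$$\|B\|\le2,\qquad\|B^{-1}\|\le2N,\qquad\|Bu\|\le1/N,\qquad\langle a,u\rangle\ge1/6.$$

The matrix $B^\top B$ is tridiagonal, and $B^\top Bu$ is a multiple of $e_{2N}$. Therefore

$$\langle a,(B^\top B)^iu\rangle=0\qquad(1\le i\le N).\tag{4.3}$$

Let $M\ge J$ be an integer to be chosen later. Let $U,V$ be independent, uniformly distributed orthogonal maps of $\mathbb R^{2N}\otimes\mathbb R^M$. Define

$$A=4KN\,V(B\otimes I_M)U^\top,\qquad u_j=U(u\otimes e_j),\qquad a_j=U(a\otimes e_j).$$

Then

$$\|A\xi\|\ge2K\|\xi\|\ \text{ for all }\xi,\qquad\|A\|\le8KN,\qquad\|Au_j\|\le4K.\tag{4.4}$$

The normalized instance is

$$\bar f(w,\xi;y)=h(w,\xi)+\langle y,A\xi\rangle,\qquad\|w\|\le\bar r,\quad\|\xi\|\le\bar r,\quad\|y\|\le1.$$

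We start at $\xi_1=0$ and at the point $w_1\in\Gamma$ with $\Theta(w_1)=8$. We run (1.1) for $T$ steps, with any stepsizes $s_k\in[s,1/\ell]$. Write $\theta_k=\Theta(w_k)$, lifted to the real line.

### 4.2 Analysis of the Trajectory

The first lemma shows that the iterates follow the track.

**Lemma 4.1.** For any choice of the $y_k$, we have $\|\nu(w_k)\|\le1$ and

$$|\theta_{k+1}-\theta_k+s_k\partial_\theta H(\theta_k,\xi_k)|\le s_k/2.\tag{4.5}$$

Once $\theta_k$ has reached a level of the form $14j-6$ or $14j+2$, it never falls below that level.

*Proof.* Assume that $\|\nu(w_k)\|\le1$, and let $\dot\Gamma$ be the unit tangent at $\pi(w_k)$. At that point, $\nabla\Theta=\dot\Gamma$ and the Jacobian of $\pi$ is $\dot\Gamma\dot\Gamma^\top$. On the ball of radius $2$ about $\pi(w_k)$, these derivatives vary by at most $1/(8K)$.

The gradient step in $w$ has length at most $3Ks_k\le1$, so it stays in this ball and the projection is inactive. Up to an error of norm $s_k/8$, the step equals $-s_k(\nu(w_k)+\partial_\theta H\,\dot\Gamma)$. Since $\nu(w_k)\perp\dot\Gamma$, integration along the step gives (4.5) and

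$$\|\nu(w_{k+1})-(1-s_k)\nu(w_k)\|\le s_k/2.$$

Thus $\|\nu(w_{k+1})\|\le1$.

By (4.5), $|\theta_{k+1}-\theta_k|\le2Ks_k<1$. By (4.1a), $\theta_k$ increases whenever it lies in the unit interval above one of the stated levels. This proves the last claim. ∎

In particular, $8\le\theta_k\le8+T$, so the iterates never complete a lap. Let $k_j$ be the first index with $\theta_k\ge14j-6$, if there is one. The gradients observed before iteration $k_j$ do not involve $u_j$. We show next that the dual player has almost no influence in the direction $a_j$ for another $N$ iterations.

**Lemma 4.2.** Let $\epsilon_0=\rho e^{-K(\tau+1)}/(\tau+2)$, and let $M$ be sufficiently large in terms of $N$, $T$ and $Q$. For every dual rule that makes at most $Q$ queries, the following holds with probability at least $0.99$. For all $j$ such that $k_j$ exists,

$$|\langle a_j,\xi_{k_j}\rangle|\le\epsilon_0,\qquad|\langle a_j,A^\top y_k\rangle|\le\epsilon_0\quad(k_j\le k<k_j+N,\ k\le T).\tag{4.6}$$

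*Proof.* Reveal the whole construction to the rule, except for $U$ and $V$. Reveal $u_j$ at the start of iteration $k_j$. Every observation of the rule can then be computed from the revealed vectors, at most $Q$ products with $A$, and the one product $A^\top y_k$ of each iteration.

We sample $U$ and $V$ only as needed. At any moment they are defined on subspaces $\mathcal S$ and $\mathcal T$. Conditionally on the past, they are independent uniform orthogonal extensions of these partial maps. Evaluating $Uz$ adds $z$ to $\mathcal S$. To evaluate $U^\top\xi$, we need the preimage of the component of $\xi$ orthogonal to $U\mathcal S$. Its direction is uniform in $\mathcal S^\perp$, so we generate it by projecting a fresh standard Gaussian vector onto $\mathcal S^\perp$. This adds at most that Gaussian vector to $\mathcal S$. The map $V$ is treated in the same way.

Consequently, the three operations have the following effects.

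- A product with $A$ adds at most one Gaussian vector to $\mathcal S$, and then one vector of $(B\otimes I)\mathcal S$ to $\mathcal T$.
- A product with $A^\top$ adds at most one Gaussian vector to $\mathcal T$, and then one vector of $(B^\top\otimes I)\mathcal T$ to $\mathcal S$.
- Revealing $u_j$ adds $u\otimes e_j$ to $\mathcal S$.

Draw these $Q+T$ Gaussian vectors in advance, and regard each as a $2N\times M$ matrix. Let $\mathcal E_j\subseteq\mathbb R^M$ be the span of all their rows and of the vectors $e_i$ with $i\le J$, $i\ne j$. The subspace $\mathbb R^{2N}\otimes\mathcal E_j$ is invariant under $B\otimes I$ and its transpose. It therefore contains $\mathcal S$ and $\mathcal T$ until $u_j$ is revealed.

Put $\mathcal K_i=\operatorname{span}\{(B^\top B)^lu:0\le l\le i\}$. By induction, after $u_j$ has been revealed and $i$ further products with $A^\top$ have been made,

$$\mathcal S\subseteq\mathbb R^{2N}\otimes\mathcal E_j+\mathcal K_i\otimes e_j,\qquad\mathcal T\subseteq\mathbb R^{2N}\otimes\mathcal E_j+(B\mathcal K_i)\otimes e_j.$$

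Products with $A$ do not increase $i$.

For $k_j\le k<k_j+N$, regard $V^\top y_k$ as a matrix $Y$. By (4.3), $Ba$ is orthogonal to $B\mathcal K_{N-1}$. Thus $Y^\top Ba$ belongs to $\mathcal E_j$, and its norm is at most $2$. It follows that

$$|\langle a_j,A^\top y_k\rangle|=4KN|\langle Y^\top Ba,e_j\rangle|\le8KN\|\mathcal P_{\mathcal E_j}e_j\|.$$

Projection onto a centered ball is a scaling, so $\xi_{k_j}$ is a linear combination of earlier vectors $u_i$ and $A^\top y_k$. Hence $U^\top\xi_{k_j}\in\mathbb R^{2N}\otimes\mathcal E_j$, which gives

$$|\langle a_j,\xi_{k_j}\rangle|\le\bar r\,\|\mathcal P_{\mathcal E_j}e_j\|.$$

Finally, consider $e_1,\dots,e_J$ together with the $2N(Q+T)$ Gaussian rows divided by $\sqrt M$. As $M\to\infty$, their Gram matrix tends to the identity in probability. So $\max_j\|\mathcal P_{\mathcal E_j}e_j\|\to0$ in probability, at a rate that does not depend on the rule. ∎

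The next lemma shows that the iterates miss the stationary points at every gate.

**Lemma 4.3.** Suppose that (4.6) holds. If $k\le T+1$ and $|\theta_k-14j|<2$ for some $j$, then $\|\xi_k\|\ge\rho$.

*Proof.* Fix $j$. Write $t_k=\theta_k-14j$ and $\tau_k=\sum_{i=k_j}^{k-1}s_i$. By Lemma 4.1, the set

$$I=\{k:\ k_j\le k\le T+1,\ t_k<2,\ \tau_k\le\tau+1\}$$

is an interval of integers on which $t_k\ge-6$. Each $k\in I$ satisfies $k-k_j\le N$. Let $\alpha_i,\beta_i$ be the coefficients in (4.2) at step $i$, and put $b_k=\sum_{i=k_j}^{k-1}s_i\beta_i$.

*Step 1: the force accumulates.* We claim that

$$\|\xi_k\|\ge\min\{1,\ b_k/6-\rho\}\qquad(k\in I).\tag{4.7}$$

By (4.4), $\|\xi_{i+1}-\xi_i\|\le9KNs_i$. If $\|\xi_i\|=\bar r$ for some $i\in I$, then $\|\xi_k\|\ge1$ throughout $I$, by the choice of $\bar r$. Otherwise the projection is inactive at all steps within $I$. In that case $\zeta_i=\langle a_j,\xi_i\rangle$ satisfies

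$$\zeta_{i+1}=(1+s_i\alpha_i)\zeta_i+s_i\beta_i\langle a,u\rangle-s_i\langle a_j,A^\top y_i\rangle.$$

Products of the factors $1+s_i\alpha_i$ lie between $1$ and $e^{K(\tau+1)}$. Unrolling the recursion and using (4.6), we get

$$\zeta_k\ge b_k/6-(\tau+2)e^{K(\tau+1)}\epsilon_0=b_k/6-\rho.$$

This proves (4.7).

*Step 2: the gate is passed in time.* Call step $i\in I$ *stalled* if $|t_i|<1$ and $\|\xi_i\|<1$. A stalled step has $\beta_i=1$, and (4.7) gives $b_i<6(1+\rho)$. Hence the stepsizes of the stalled steps sum to at most $7$.

A stalled step decreases $t_i$ by at most $2Ks_i$. By (4.1) and (4.5), every other step increases $t_i$ by at least $s_i/2$. Thus, for $k\in I$,

$$2>t_k\ge-6+\tfrac12(\tau_k-7)-14K.$$

This means $\tau_k<\tau$, and so $\tau_{k+1}\le\tau+1$ when $k\le T$. By induction, $I$ contains every index $k\in[k_j,T+1]$ with $t_k<2$.

*Step 3: $\xi$ is displaced throughout the gate.* Let $|t_k|<2$. Then $k\in I$ by Step 2. We may assume that $\|\xi_k\|\le1/2$, so the projection is inactive within $I$. By (4.4), $\langle u_j,\xi_i\rangle$ then changes by at most $5Ks_i$ at step $i$.

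Let $i_0\ge k_j$ be the smallest index with $\tau_k-\tau_{i_0}\le1/(10K)$. For $i_0\le i\le k$ we have $|\langle u_j,\xi_i\rangle|\le1$ and $|t_i|<3$, and therefore $\beta_i=1$. Since $t_{k_j}\le-5$, we have $i_0>k_j$. Minimality of $i_0$ gives

$$b_k\ge\tau_k-\tau_{i_0}>\frac1{10K}-s_{i_0-1}\ge\frac1{20K}.$$

Now (4.7) yields $\|\xi_k\|\ge\rho$. ∎

We can now prove the lower bound.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $L,D>0$, $0<\eta\le1/L$ and $T,Q\in\mathbb N$. There exist compact convex sets $\mathcal X,\mathcal Y$ contained in balls of radius $D$, a point $x_1$, and a random objective $f$ such that:

1. Every realization of $f$ is affine in $y$, satisfies Assumption 2.1 with $\mu=0$, and has $\Delta_f\le2LD^2$.
2. For every dual rule that makes at most $Q$ queries, and any stepsizes $\eta_k\in[\eta,1/L]$, possibly chosen adaptively by the rule, with probability at least $0.99$,

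$$S(x_k)\ge cL^2D\eta\quad\text{and}\quad\min_{y\in\mathcal Y}G(x_k,y)\ge cL^3D\eta^2\qquad\text{for all }k\le T+1.\tag{4.8}$$

*Proof.* Put $\lambda=D/(2\bar r)$. Scale the normalized primal domain by $\lambda$ and the dual ball by $D$, and define

$$f(x,y)=\frac{L\lambda^2}\ell\,\bar f(x/\lambda;\,y/D).$$

The gradient $\nabla_xf$ is $L$-Lipschitz in $x$, and the mixed Lipschitz constants equal $L\lambda\|A\|/(\ell D)\le L$. The normalized value function is $\bar\Phi=h+\|A\xi\|$. Hence $\Phi(x_1)-\min\Phi\le2L\lambda^2$. Also $\|\nabla_xf\|\le2L\lambda N\le LD/9$. This proves the first assertion.

In normalized variables, (1.1) has stepsizes $s_k=L\eta_k/\ell\in[s,1/\ell]$. By Lemma 4.2, we may assume (4.6). Fix $k\le T+1$, and let $(w',\xi')$ minimize $\bar\Phi+\ell\|\cdot-(w_k,\xi_k)\|^2$ over the normalized domain. Put $\rho_1=\min\{\rho,1/(4\ell)\}$, and suppose that

$$\|(w',\xi')-(w_k,\xi_k)\|<\rho_1.$$

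Then $\|\nu(w')\|<2$. By optimality, the derivative of $\bar\Phi$ at $(w',\xi')$ in every feasible unit direction exceeds $-1/2$. We contradict this in two cases.

If $\xi'\ne0$, then by (4.4) the derivative in the direction $(0,-\xi'/\|\xi'\|)$ is at most $K-2K\le-1$.

If $\xi'=0$, then $\|\xi_k\|<\rho$. By Lemma 4.3, $\theta_k$ is at distance at least $2$ from $14\mathbb Z$, so $\Theta(w')$ is at distance at least $1$. Let $\dot\Gamma$ be the unit tangent at $\pi(w')$. By (4.1c), the derivative in the direction $(\dot\Gamma,0)$ is

$$\partial_\theta H(\Theta(w'),0)\,\langle\nabla\Theta(w'),\dot\Gamma\rangle\le-\tfrac12.$$

Therefore $S(x_k)\ge2L\lambda\rho_1=LD\rho_1/\bar r$. Since $\bar r\asymp N\asymp1/(L\eta)$, we obtain $S(x_k)\ge c'L^2D\eta$ for an absolute constant $c'\in(0,1)$.

Finally, fix $y\in\mathcal Y$ and write $G=G(x_k,y)$. If $G>LD$, then $G>L^3D\eta^2$. Otherwise (2.4) gives $S(x_k)^2\le132LDG$. Hence (4.8) holds with $c=c'^2/132$. ∎

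Because (4.8) involves a minimum over all $y$, it does not help to compute a better dual point afterwards.

The proof also covers rules that evaluate $\nabla_xf$ at $q-1$ additional points $(x_i,y)$, $i\le k$, in each iteration $k$. Each such evaluation costs one product with $A^\top$. Replacing $N$ by $qN$ in the construction gives (4.8) with $\eta/q$ in place of $\eta$.

## 5 Optimal Stepsizes and Rates

### 5.1 Nonconvex-Concave Setting

Fix $L$, $D$, $\Delta$ and a stepsize sequence. For a dual rule, consider the supremum of

$$\mathbb E\min_{k\le T}G(x_{k+1},y_k)$$

over instances of all dimensions that satisfy Assumption 2.1 and $\Delta_f\le\Delta$. Let $\mathrm{Err}_G(T)$ be the infimum of this quantity over dual rules whose number of queries in $T$ iterations is bounded on this class. Define $\mathrm{Err}_S(T)$ in the same way, with $S(x_{k+1})$ in place of $G$.

**Theorem 5.1.** Let $\Delta\ge2LD^2$.

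1. If $\eta_k\equiv\eta\le1/(128L)$ and $T\ge1/(L\eta)$, then
$$\mathrm{Err}_G(T)\asymp\sqrt{\frac\Delta{\eta T}}+L^3D\eta^2,\qquad\mathrm{Err}_S(T)\asymp\sqrt{\frac\Delta{\eta T}}+L^2D\eta.$$
2. Let $0<a<1$, and suppose that $\eta_k=(k+k_0)^{-a}/(128L)$ satisfies Assumption 3.1. As $T\to\infty$, the errors $\mathrm{Err}_G(T)$ and $\mathrm{Err}_S(T)$ have exact orders
$$T^{-\min\{2a,\,(1-a)/2\}}\qquad\text{and}\qquad T^{-\min\{a,\,(1-a)/2\}}.$$

*Proof.* The upper bounds follow from Theorem 3.1 and $c_k\le256L^3\eta_k^2$. We take $T_0=1$ in the first part and $T_0=\lceil T/2\rceil$ in the second.

Theorem 4.1 with $\eta=\eta_T$ gives lower bounds of order $L^3D\eta_T^2$ and $L^2D\eta_T$. For the remaining term, put $\Sigma=\sum_{k\le T}\eta_k$ and $b^2=\Delta/(2\Sigma+4/L)$. Consider

$$f(x,y)=-bx,\qquad\mathcal X=[0,\,b(\Sigma+1/L)],\qquad\mathcal Y=[-D,D],\qquad x_1=0.$$

Here $\Delta_f=\Delta/2+LD^2\le\Delta$. The first $T+1$ iterates lie in $[0,b\Sigma]$, where $G=S=b$. When $\Sigma\ge1/L$, we have $b^2\ge\Delta/(6\Sigma)$. ∎

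Thus the largest constant stepsize compatible with $G\le\varepsilon$ is of order $\sqrt{\varepsilon/(L^3D)}$. With this stepsize, LAGP needs $\mathcal O(L^{3/2}D^{1/2}\Delta\,\varepsilon^{-5/2})$ primal steps. For $S\le\varepsilon$, the corresponding quantities are $\varepsilon/(L^2D)$ and $\mathcal O(L^2D\Delta\,\varepsilon^{-3})$. If the target accuracy is not known in advance, the best exponents are $a=1/5$ for $G$ and $a=1/3$ for $S$. AGP uses $a=1/2$.

### 5.2 Nonconvex-Strongly Concave Setting

**Theorem 5.2.** Let $\mu>0$ and $\kappa=L/\mu$.

1. With $\eta_k\equiv1/(128L\sqrt\kappa)$, Algorithm 1 reaches $R\le\varepsilon$ and $S\le\varepsilon$ in $\mathcal O(1+\sqrt\kappa L\Delta_f\varepsilon^{-2})$ iterations.
2. There is an absolute constant $C$ with the following property. For every $T$ and $Q$, there is a random $\mu$-strongly concave instance on which every dual rule with at most $Q$ queries and stepsizes in $[C/(L\sqrt\kappa),1/L]$ has, with probability at least $0.99$,
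$$\min_{k\le T+1}\ \min_{y\in\mathcal Y}G(x_k,y)\ge\mu D.$$

*Proof.* In the first part $\mu_k\le\mu$, so $c_k=0$ and Theorem 3.1 applies.

For the second part, take the instance of Theorem 4.1 with $\eta=C/(L\sqrt\kappa)$ and subtract $\frac\mu2\|y\|^2$. This changes neither the primal update nor the information provided by a query. It changes $G$ by at most $\mu D$. Hence $G\ge(cC^2-1)\mu D$, and $C=\sqrt{2/c}$ suffices. ∎

All these results transfer to (strongly) convex-nonconcave problems by negating $f$ and exchanging the variables. They then concern the ascent stepsize of the nonconcave player, and $S$ refers to the value function $\min_xf(x,\cdot)$.

### 5.3 A Fully Informed Concave Player

The floor in Theorem 4.1 comes from a lack of information. Suitable dual points always exist, even for the stepsize $1/L$. The following argument parallels the descent property of the prox-linear method [25].

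**Proposition 5.1.** Suppose that Assumption 2.1 holds and $\eta_k\equiv\eta\le1/L$. There is a sequence $y_k\in\mathcal Y$ for which (1.1) satisfies

$$\min_{k\le T}R(x_{k+1},y_k)\le\sqrt{8\Delta_f/(\eta T)}\qquad\text{for all }T.$$

*Proof.* Let $X(y)=\mathcal P_{\mathcal X}(x_k-\eta\nabla_xf(x_k,y))$. By Brouwer's theorem, the map $y\mapsto\mathcal P_{\mathcal Y}(y+\nabla_yf(X(y),y))$ has a fixed point $y_k$. By concavity, $y_k$ maximizes $f(x_{k+1},\cdot)$, where $x_{k+1}=X(y_k)$. With $p_k=(x_k-x_{k+1})/\eta$, it follows that

$$\Phi(x_{k+1})=f(x_{k+1},y_k)\le\Phi(x_k)-\tfrac\eta2\|p_k\|^2,\qquad R(x_{k+1},y_k)\le2\|p_k\|.$$

Summing the first inequality proves the claim. ∎

## 6 Conclusions and Discussion

We have determined how fast the nonconvex player may move when it keeps the plain gradient step of AGP. The largest admissible stepsize is of order $\sqrt\varepsilon$ for stationarity of $f$, of order $\varepsilon$ for stationarity of $\Phi$, and of order $1/(L\sqrt\kappa)$ under strong concavity. At these stepsizes, a change of the dual update alone brings the number of primal steps down to that of the optimal methods with a proximal center. Above them, no dual rule has a dimension-independent guarantee.

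Two questions remain open. The first is how many dual gradients are needed at the threshold stepsize when $f$ is not affine in $y$; LAGP uses $\mathcal O(\varepsilon^{-1/4}\log(1/\varepsilon))$ per iteration. The second is how the threshold changes when the dual dimension is fixed, as in learning over a small number of domains.
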